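\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{maintheorem}{Main Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Class}{\mathcal{FICSL}^{\mathrm{FCP}}_{\Delta}(m,s,t,w,d)}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}

\title{A Short Proof of the Learnability of Graph Languages\\ Generated by Fixed-Interface Clause Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fixed-interface clause systems (FICSs) are logic programs that generate graphs by hyperedge replacement with copying.
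Shoudai, Matsumoto, Suzuki, and Uchida stated that the class $\Class$ of bounded-degree languages of bounded FICSs with the finite context property is identifiable in the limit from positive data and membership queries, with polynomial-time update.

We derive this theorem from one lemma: no graph in a derivation is larger than the graph derived, so membership is decidable.
Gold's enumeration and Pitt's delaying technique then give a single learner for all FICS languages.
Contexts, degree bounds, and efficient parsing are not needed.

The theorem was originally phrased for a particular distributional learner, and two small examples show that it is false in that form.
In a separate argument we correct that learner and prove its correctness and polynomial-time update, under an assumption on contexts that the original proof uses tacitly and that cannot be dropped.
This argument does not need Luks' isomorphism algorithm.
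\end{abstract}

\section{Introduction}\label{sec:introduction}

A distributional learner builds a grammar by observing which substructures fit into which contexts.
The method goes back, in learning theory, to Clark and Eyraud~\cite{ClarkEyraud}.
Its dual form, in which nonterminals are named by contexts and rules are filtered by membership queries, was developed by Clark~\cite{Clark} and Yoshinaka~\cite{Yoshinaka11}.
General accounts and extensions can be found in \cite{Yoshinaka15,KanazawaYoshinaka}.

For graphs, the role of context-free grammars is played by hyperedge replacement grammars~\cite{DKH} and by the regular subclass of the formal graph systems of Uchida et al.~\cite{Uchida}.
Shoudai et al.~\cite{ILP} applied distributional learning to that subclass.
Recently, Shoudai, Matsumoto, Suzuki, and Uchida~\cite{SMSU} introduced fixed-interface clause systems, in which a variable may be repeated, and stated the following result.
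Its terms are defined in Sections~\ref{sec:preliminaries} and~\ref{sec:model}.

\begin{maintheorem}
For every fixed parameter tuple, the class $\Class$ is identifiable in the limit from positive data and membership queries by a learner with polynomial-time update.
\end{maintheorem}

The argument in \cite{SMSU}, the only earlier one we know, follows the dual method.
It locates contexts in the sample, reconstructs the target clauses, eliminates spurious clauses, counts all the objects involved, and parses the sample in polynomial time.
It takes sixteen lemmas and relies on Luks' isomorphism algorithm for graphs of bounded degree~\cite{Luks}.
The general accounts of the dual method can shorten the convergence part, but the extraction of contexts and the polynomial-time parser must still be supplied for graphs.

Our purpose is to prove the Main Theorem without any of these steps.
We test whole clause systems against the oracle, not individual clauses, so auxiliary predicates never have to be interpreted by contexts.
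We let a test extend over many stages, so membership only has to be decidable.
Both devices are classical: the first is Gold's identification by enumeration~\cite{Gold}, and the second is Pitt's delaying technique~\cite{Pitt}.
The decidability argument is the one familiar from length-bounded elementary formal systems~\cite{ASY}.
What we add is the observation that these suffice.
The resulting learner is explicit, uses none of the parameters, and identifies every FICS language.
It is not practical, since polynomial-time update places no bound on the stage of convergence~\cite{Pitt,CaseKotzing}; no such bound is claimed in \cite{SMSU} either.

Theorems~4.10 and~4.28 of \cite{SMSU} phrase the result for one particular learner, their Algorithm~4.
Some change of learner is unavoidable, because that algorithm does not identify the whole class.
We give two counterexamples.
The first has a disconnected target, and is repaired by a small change in the extraction of subgraphs.
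The second uses contexts that cannot be glued to the graphs they are meant to test, and no choice of subgraphs repairs it.
When such contexts are excluded, we prove the theorem for the corrected distributional learner as well.
There the convergence argument is the standard one~\cite{Clark,Yoshinaka15,KanazawaYoshinaka,SMSU}, and the parser is a dynamic program in the style of \cite{Lautemann,Chiang,SMSU}.
We remove Luks' algorithm from it by representing a graph by the set of its occurrences in the input.

Section~\ref{sec:preliminaries} gives the definitions and the decidability lemma, and Section~\ref{sec:model} recalls the learning model.
Sections~\ref{subsec:algorithm}--\ref{subsec:update} prove the Main Theorem.
Sections~\ref{subsec:counterexamples} and~\ref{subsec:corrected}, on which that proof does not depend, treat the distributional learner.
None of our proofs relies on a cited result.

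\section{Preliminaries}\label{sec:preliminaries}

The notions in this section are those of \cite{SMSU}.
A graph is finite, simple, and undirected, and its vertices and edges carry labels from fixed finite alphabets.
Graph languages are closed under isomorphism.

\subsection{Graphs with interfaces and graph patterns}

\begin{definition}[Interface and composition]
An \emph{interface} of a graph is a list of distinct vertices, and its length is the \emph{rank}.
The other vertices are \emph{inner}.
A plain graph has rank $0$, and $O$ denotes the empty graph.
Isomorphisms preserve labels and interface lists.

For graphs with interfaces $C$ and $K$ of equal rank, $C\odot K$ is the plain graph obtained from disjoint copies of $C$ and $K$ by identifying corresponding interface vertices and merging edges with the same ends.
It is defined when identified vertices, and merged edges, have equal labels.
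\end{definition}

\begin{definition}[Pattern and substitution]
A \emph{pattern} $H$ is a graph with interface together with finitely many hyperedges.
Each hyperedge is labeled by a ranked variable $x$ and has a list of $\mathrm{rank}(x)$ distinct vertices, its \emph{ports}.
Erasing the variable labels gives the \emph{frame} of $H$.

A \emph{substitution} $\theta$ assigns to each variable $x$ of $H$ a graph with interface $\theta(x)$ of the same rank.
The graph $H\theta$ is obtained by replacing every hyperedge labeled $x$ with a fresh copy of $\theta(x)$, glued to the ports as in a composition.
It keeps the interface of $H$, and is undefined if labels conflict.
\end{definition}

\subsection{Clause systems with fixed interfaces}

\begin{definition}[FICS and generated language]\label{def:fics}
A \emph{fixed-interface clause system} (FICS) is a finite set $\Gamma$ of clauses
\[
q(H)\leftarrow q_1(x_1),\ldots,q_\ell(x_\ell).
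\]
Here $H$ is a pattern with $\ell\ge0$ hyperedges, whose labels $x_1,\ldots,x_\ell$ need not be distinct, and $q,q_1,\ldots,q_\ell$ are predicate symbols with the ranks of their arguments.
A clause with $\ell=0$ is a \emph{fact}.

If $H\theta$ is defined, then $q(H\theta)\leftarrow q_1(\theta(x_1)),\ldots,q_\ell(\theta(x_\ell))$ is an \emph{instance} of the clause.
Atoms $q(K)$ are taken up to isomorphism of $K$.
The \emph{derivable} atoms form the least set that contains the head of an instance whenever it contains the body.
For a predicate $p$ of rank $0$, put $L(\Gamma,p)=\{G\mid p(G)\text{ is derivable}\}$.
\end{definition}

\begin{remark}
In \cite{SMSU}, the argument of a body atom is a star pattern, consisting of one hyperedge labeled $x_i$ whose ports form the interface.
We abbreviate it to $x_i$, omitting clauses in which a star and the head disagree on a port label, as these have no instances.
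The refutations of \cite{SMSU} are the top-down traversals of our derivation trees.
\end{remark}

\begin{definition}[Bounded FICS]
Fix nonnegative integers $m,s,t,w,d$ and a finite family $\mathcal H_d$ of frames, which may be prescribed freely~\cite[Remark~2.26]{SMSU}.
A clause is \emph{bounded} if its head has at most $s$ hyperedges, its body has at most $t$ atoms, its variables have rank at most $w$, its patterns have maximum degree at most $d$, and its head frame is in $\mathcal H_d$ up to isomorphism.
An FICS is \emph{bounded} if it consists of at most $m$ bounded clauses.
\end{definition}

\begin{definition}[Finite context property]\label{def:fcp}
A graph with interface $C$ of the same rank as $q$ is a \emph{context} of $q$ in $(\Gamma,p)$ if
\[
q(K)\text{ is derivable}\iff C\odot K\in L(\Gamma,p)
\]
for all $K$ such that $C\odot K$ is defined.
The pair $(\Gamma,p)$ has the \emph{finite context property} if each of its predicates has a context.
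The class $\Class$ consists of the languages $L(\Gamma,p)$ such that $\Gamma$ is bounded, $(\Gamma,p)$ has this property, and all generated graphs have maximum degree at most $\Delta$.
\end{definition}

The proof of the Main Theorem needs only the following fact about clause systems.

\begin{lemma}[Decidability]\label{lem:decidable}
Given an FICS $\Gamma$, a predicate $p$ of rank $0$, and a graph $G$, one can decide whether $G\in L(\Gamma,p)$.
\end{lemma}

\begin{proof}
The ports of a hyperedge are distinct, so forming $H\theta$ identifies no two vertices of the same copy of $\theta(x_i)$.
Hence $|V(\theta(x_i))|\le|V(H\theta)|$, and a derivation of $p(G)$ contains only atoms $q(K)$ with $|V(K)|\le|V(G)|$.
Since graphs are simple and the alphabets are finite, there are finitely many such atoms.
They and the clause instances among them can be listed by exhaustive search.
Starting with nothing marked, repeatedly mark the head of any listed instance whose body atoms are all marked.
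When nothing more can be marked, $G\in L(\Gamma,p)$ if and only if $p(G)$ is marked.
\end{proof}

\section{Learning Model}\label{sec:model}

We use the model of \cite[Section~3]{SMSU}.

\begin{definition}[Identification in the limit]
A \emph{positive presentation} of a language $L_*$ is a sequence $G_1,G_2,\ldots$ that lists exactly its members, with repetitions allowed.
At stage $n$, a \emph{learner} receives $G_1,\ldots,G_n$, may ask an oracle whether graphs of its choice belong to $L_*$, and outputs a \emph{hypothesis} $(\Gamma_n,p_n)$, that is, an FICS with a predicate of rank $0$.
It \emph{identifies $L_*$ in the limit} if, on every positive presentation of $L_*$, we have $L(\Gamma_n,p_n)=L_*$ for all large $n$.
It identifies a class if it identifies every member.
\end{definition}

\begin{definition}[Polynomial-time update]
Put $S_n=\sum_{i\le n}|V(G_i)|$.
A learner has \emph{polynomial-time update} if its running time at stage $n$, and the number and sizes of its queries at that stage, are bounded by a polynomial in $S_n$ that depends neither on the target nor on the presentation.
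The work of the oracle is not counted.
\end{definition}

As in \cite[Lemma~4.27]{SMSU}, we take $n\le S_n$; an empty example, should one occur, is counted as having size one.

\section{Main Results}\label{sec:results}

\subsection{Learning algorithm}\label{subsec:algorithm}

Hypotheses and graphs are finite objects.
Fix computable enumerations $h_1,h_2,\ldots$ of all hypotheses and $X_1,X_2,\ldots$ of all graphs.
The procedure \textsc{Search} in Algorithm~\ref{alg:main} keeps a hypothesis until it finds a graph on which that hypothesis is wrong.
It decides $X_j\in L(h_i)$ by Lemma~\ref{lem:decidable}, and $X_j\in L_*$ by a membership query.

We implement \textsc{Search} as a deterministic oracle Turing machine that writes out each queried graph in full.
A \emph{step} is one move of this machine, so a run may be cut off in the middle of a test.

\begin{algorithm}[ht]
\caption{Learning algorithm, stage $n$}\label{alg:main}
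\begin{algorithmic}[1]
\Require Examples $G_1,\ldots,G_n$ and a membership oracle for $L_*$
\State Run \textsc{Search} from the beginning for $n$ steps
\State Output the last hypothesis completely recorded, or $h_1$ if there is none
\Statex
\Procedure{Search}{}
  \For{$i=1,2,\ldots$}
    \State Record $h_i$, and set $j\gets1$
    \While{$X_j\in L(h_i)$ and $X_j\in L_*$ have the same truth value}
      \State $j\gets j+1$
    \EndWhile
  \EndFor
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Identification in the limit}\label{subsec:identification}

\begin{theorem}[Identification in the limit]\label{thm:identification}
Algorithm~\ref{alg:main} identifies in the limit every language $L_*$ generated by an FICS.
Its output is constant from a stage $T(L_*)$ that does not depend on the presentation.
\end{theorem}

\begin{proof}
Let $k$ be the least index with $L(h_k)=L_*$.
Each single test terminates by Lemma~\ref{lem:decidable}.
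For $i<k$, some $X_j$ lies in exactly one of $L(h_i)$ and $L_*$, so the while loop for $h_i$ ends.
Thus \textsc{Search} has recorded $h_k$ after a finite number $T(L_*)$ of steps.
The while loop for $h_k$ never ends, so nothing is recorded afterwards.
The output is therefore $h_k$ at every stage $n\ge T(L_*)$.
\end{proof}

\subsection{Polynomial-time update}\label{subsec:update}

\begin{theorem}[Polynomial-time update]\label{thm:update}
Algorithm~\ref{alg:main} has polynomial-time update.
\end{theorem}

\begin{proof}
At stage $n$, the learner counts the examples, simulates $n\le S_n$ steps of a fixed machine, and copies either the fixed hypothesis $h_1$ or a hypothesis written during those steps.
This takes time polynomial in $S_n$.
The machine asks at most $n$ queries, each of size at most $n$.
\end{proof}

Every member of $\Class$ is generated by an FICS, so Theorems~\ref{thm:identification} and~\ref{thm:update} complete the proof of the Main Theorem.
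For a fixed parameter tuple, the delay is moreover bounded by a constant and can be removed.

\begin{corollary}\label{cor:finite}
For each parameter tuple, the class $\Class$ is finite.
It has a learner with constant update time whose hypothesis is correct from the first stage on.
\end{corollary}

\begin{proof}
Up to renaming of variables, a bounded clause is determined by a frame in $\mathcal H_d$, a partition of its hyperedges according to their labels, and at most $t+1$ predicates.
A bounded FICS has at most $m$ clauses, so there are finitely many up to renaming of variables and predicates.
Let $T$ be an upper bound for $T(L_*)$ over the class, and run \textsc{Search} for $T$ steps in place of $n$.
\end{proof}

We do not claim that $T$ is small, or that it is computable from the parameters.
Algorithm~\ref{alg:main} does not need to know it.

\subsection{Two counterexamples for the original learner}\label{subsec:counterexamples}

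We now turn to the learner of \cite{SMSU}.
It uses a predicate $p_C$ for each of certain graphs with interfaces $C$.
Call an atom $p_C(K)$ \emph{true} if $C\odot K$ is defined and belongs to $L_*$.

\begin{definition}[Candidates]
Let $F$ and $R$ be finite sets of graphs with interfaces.
A \emph{candidate over $F$} is a bounded clause, up to renaming of variables, whose predicates are among the $p_C$ with $C\in F\cup\{O\}$.
A substitution \emph{violates} a candidate if it yields an instance whose body atoms are true and whose head is not.
A candidate is \emph{valid} if no substitution violates it.
We write $\Gamma(F,R)$ for the set of candidates over $F$ that are violated by no substitution with values in $R$.
In particular, a candidate fact belongs to $\Gamma(F,R)$ exactly when its head is true.
\end{definition}

\begin{algorithm}[ht]
\caption{Distributional learner, for a given choice of $D_n$ and $R_n$}\label{alg:dual}
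\begin{algorithmic}[1]
\State $F\gets\emptyset$, \ $\Gamma_0\gets\Gamma(\emptyset,\emptyset)$
\For{$n=1,2,\ldots$}
  \State Compute $D_n$ and $R_n$ from $G_1,\ldots,G_n$
  \State \textbf{if} $D_n\nsubseteq L(\Gamma_{n-1},p_O)$ \textbf{then} $F\gets R_n$
  \State $\Gamma_n\gets\Gamma(F,R_n)$, and output $(\Gamma_n,p_O)$
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~4 of \cite{SMSU} is Algorithm~\ref{alg:dual} with $D_n=\{G_1,\ldots,G_n\}$ and with $R_n$ the set of subgraphs given by \emph{boundary representations}.
Such a subgraph of an example $G$ consists of an interface $B$ of rank at most $w$, some edges that meet $B$, and the components of $G-B$ that these edges enter.

In both examples below, $\Delta=2$, $(m,s,t,w,d)=(6,2,2,1,2)$, and $\mathcal H_d$ consists of the head frames of the target.
All vertices in the target clauses have the same label.
The graph $O$ is a context of the start predicate $p$.

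\begin{example}[A disconnected target]\label{ex:disconnected}
Let $H$ have two vertices, no edges, the empty interface, and one hyperedge of rank $1$ labeled $x$.
Let $A$ have two vertices, no edges, and an interface of rank $1$.
The clauses $p(H)\leftarrow q(x)$ and $q(A)\leftarrow$ generate just the edgeless graph on three vertices, and $A$ is a context of $q$.

The only graph $C$ of rank $1$ given by a boundary representation is a single vertex.
Every candidate fact is therefore of the form $p_C(A)\leftarrow$ with this $C$, and it is rejected because $C\odot A$ has two vertices.
Thus every hypothesis generates the empty language.
The step that fails is \cite[Lemma~4.15]{SMSU}, which assumes that each vertex of a context can be reached from its interface.
\end{example}

\begin{example}[Vacuous contexts]\label{ex:vacuous}
For $a\in\{1,2,3\}$, let $E_a$ be a single edge labeled $a$, with one end as its interface.
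Let $H$ have one vertex, the empty interface, and two hyperedges of rank $1$ labeled $x$ and $y$.
The clauses
\[
q_a(E_a)\leftarrow\quad(1\le a\le3),\qquad\qquad
p(H)\leftarrow q_a(x),q_b(y)\quad(1\le a<b\le3)
\]
generate the paths with two differently labeled edges.
Let the alphabet contain a second vertex label, and let $C_0$ be a single interface vertex with that label.
Then $C_0$ is a context of each $q_a$: whenever $C_0\odot K$ is defined, both sides of the equivalence in Definition~\ref{def:fcp} are false.

No system $\Gamma(F,R)$ generates this language.
Indeed, all its clauses with heads of rank $1$ are facts, and $p_C(E_a)$ is true exactly when $C\cong E_b$ for some $b\ne a$.
So each predicate of rank $1$ derives either nothing or exactly two of $E_1,E_2,E_3$.
If $p_O$ derives anything, then it has a clause whose two body predicates each derive two of these graphs, and hence a common $E_a$.
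That clause also generates the path with labels $a,a$.
The step that fails is \cite[Lemma~4.14]{SMSU}, which assumes that a context of $q$ can be composed with a graph derived by $q$.
\end{example}

\subsection{A corrected distributional learner}\label{subsec:corrected}

Call a context $C$ of $q$ \emph{total} if $C\odot K$ is defined whenever $q(K)$ is derivable.
For a total context in the target system,
\begin{equation}\label{eq:total}
q(K)\text{ is derivable}\iff p_C(K)\text{ is true}.
\end{equation}
We shall assume that the target has total contexts.
By Example~\ref{ex:vacuous}, this assumption cannot be dropped for any choice of $D_n$ and $R_n$.
To deal with Example~\ref{ex:disconnected}, we allow subgraphs to contain components that avoid their interface.

\begin{definition}[Fragment]
A \emph{fragment} of $G$ is a subgraph with an interface of rank at most $w$ that contains every edge of $G$ incident with one of its inner vertices.
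\end{definition}

\begin{theorem}[Corrected distributional learner]\label{thm:dual}
In Algorithm~\ref{alg:dual}, let $D_n$ consist of those graphs among $G_1,\ldots,G_n$ that have at most $1+\log_2n$ components, and let $R_n$ be the set of their fragments.
This learner identifies in the limit every language that belongs to $\Class$ by virtue of a pair $(\Gamma_*,p_*)$ whose predicates have total contexts.
It has polynomial-time update, with a polynomial independent of $m$.
\end{theorem}

Connected examples are used at once.
Examples with many components have to wait, since disconnectedness is a known source of NP-hardness in parsing~\cite{LangeWelzl}.
In the next two lemmas, $G$ has $N$ vertices, $c$ components, and maximum degree at most $\Delta$.

\begin{lemma}\label{lem:fragments}
\leavevmode
\begin{enumerate}[label=\textup{(\arabic*)},nosep]
\item If $C\odot K\cong G$ and $C$ has rank at most $w$, then $C$ and $K$ are isomorphic to fragments of $G$.
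\item If $H$ is the head pattern of a bounded clause and a fragment of $G$ is a copy of $H\theta$, then the copies of the $\theta(x_i)$ from which it is glued are fragments of $G$.
\item There are at most $(N+1)^w2^{w\Delta+c}$ fragments of $G$, and they can be listed in time polynomial in $N$ and $2^c$.
\end{enumerate}
\end{lemma}

\begin{proof}
Gluing adds no edge at an inner vertex of a glued copy.
This proves (1).
It also proves (2), because the inner vertices of a copy of $\theta(x_i)$ are inner vertices of $H\theta$.

For (3), fix one of the at most $(N+1)^w$ interfaces $B$.
The fragments with interface $B$ are obtained by choosing some edges inside $B$ and some components of $G-B$, each taken with all its edges to $B$.
A component of $G-B$ is either a component of $G$ or is entered by an edge from $B$, and at most $w\Delta$ edges meet $B$.
So there are at most $w\Delta+c$ items to choose from.
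\end{proof}

\begin{lemma}[Parsing without isomorphism tests]\label{lem:parsing}
For any finite set $\Gamma$ of bounded clauses, one can decide whether $G\in L(\Gamma,p)$ in time polynomial in $|\Gamma|$, $N$, and $2^c$.
\end{lemma}

\begin{proof}
For a graph with interface $K$, let $[K]$ be the set of fragments of $G$ isomorphic to $K$.
A nonempty set $[K]$ determines $K$ up to isomorphism, and there are at most as many such sets as fragments.

For the head pattern $H$ of a bounded clause, we can compute $[H\theta]$ from the sets $[\theta(x_i)]$.
Try every label-preserving embedding $f$ of the vertices and ordinary edges of $H$ as a subgraph of $G$, and every tuple of fragments $K_i\in[\theta(x_i)]$.
Since $H$ has bounded size, there are polynomially many choices.
Keep a choice if
\begin{itemize}[nosep]
\item the interface of each $K_i$ is the image under $f$ of the port list of the $i$-th hyperedge, and
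\item the inner vertex sets of the $K_i$ are disjoint from each other and from the image of $f$.
\end{itemize}
The union of the image of $f$ and the $K_i$, with the interface inherited from $H$, is then a copy of $H\theta$.
By Lemma~\ref{lem:fragments}(2), every member of $[H\theta]$ arises in this way.
So $[H\theta]$ consists of those unions that are fragments.
If $H\theta$ is undefined, no choice is kept.

Now build a table of pairs $(q,[K])$, initially empty.
In each round, take every clause $q(H)\leftarrow q_1(x_1),\ldots,q_\ell(x_\ell)$ and all entries $(q_1,A_1),\ldots,(q_\ell,A_\ell)$ such that $A_i=A_j$ whenever $x_i=x_j$.
The conditions $[\theta(x_i)]=A_i$ determine $\theta$ up to isomorphism.
Add $(q,[H\theta])$ if the computed set is nonempty.
By Lemma~\ref{lem:fragments}(3), the table stabilizes after polynomially many rounds, each of polynomial cost.
By induction on derivations and Lemma~\ref{lem:fragments}(2), it then contains exactly the pairs $(q,[K])$ with $q(K)$ derivable and $[K]\ne\emptyset$.
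Accept if it contains $(p,\{G\})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dual}]
The sets $D_n$ and $R_n$ increase, and every example eventually enters $D_n$.
By Lemma~\ref{lem:fragments}(1), for graphs of rank at most $w$ we have, up to isomorphism,
\begin{equation}\label{eq:eventually}
p_C(K)\text{ is true}\quad\Longrightarrow\quad C,K\in R_n\text{ for all large }n.
\end{equation}

\emph{The set $F$ stabilizes.}
Choose total contexts $C_q$, with $C_{p_*}=O$.
Consider the clauses of $\Gamma_*$ that are used in deriving members of $L_*$.
Replacing each $q$ by $p_{C_q}$ turns them into clauses that generate all of $L_*$ from $p_O$ and that are valid by \eqref{eq:total}.
Each predicate $q\ne p_*$ involved occurs in a body, so it has rank at most $w$, and it derives some graph.
By \eqref{eq:total} and \eqref{eq:eventually}, its context $C_q$ lies in $R_n$ for all large $n$.
If $F$ is reset at a sufficiently late stage, then all hypotheses from that stage on contain these valid clauses, and $F$ is never reset again.
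So $F$ is reset only finitely often.

\emph{The limit is correct.}
Let $\Gamma_\infty$ be the set of valid candidates over the final $F$.
Each of the finitely many other candidates is violated by some substitution, whose values eventually lie in $R_n$ by \eqref{eq:eventually}.
Hence $\Gamma_n=\Gamma_\infty$ for all large $n$.
Valid clauses derive only true atoms, so $L(\Gamma_\infty,p_O)\subseteq L_*$.
Since $F$ is no longer reset, $D_n\subseteq L(\Gamma_\infty,p_O)$ for all large $n$, which gives the reverse inclusion.

\emph{Updates take polynomial time.}
Each graph in $D_n$ has $2^c\le2n\le2S_n$.
By Lemma~\ref{lem:fragments}(3), the set $R_n$, which contains $F$, is computed in polynomial time.
There are $O((|R_n|+1)^{t+1})$ candidates.
Each is tested on at most $(|R_n|+1)^t$ substitutions, and each test uses at most $t+1$ queries with $O(S_n)$ vertices.
The inclusion $D_n\subseteq L(\Gamma_{n-1},p_O)$ is decided by Lemma~\ref{lem:parsing}.
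None of these bounds involves $m$.
\end{proof}

\begin{remark}[The unmodified learner]
Suppose also that all graphs in $L_*$ are connected and that all hyperedges in $\mathcal H_d$ have positive rank.
Then the same proof applies to Algorithm~4 of \cite{SMSU} itself.
The two choices of $D_n$ coincide, and \eqref{eq:eventually} is needed only for positive rank.
It holds there because every fragment of positive rank in a connected graph has a boundary representation.
An example with $N$ vertices has at most $(N+1)^w2^{w\Delta}$ such representations, so the time bound holds as well.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

The learnability of $\Class$ with polynomial-time update follows from the decidability of membership, and one learner serves for all FICS languages.
The finite context property and the structural bounds matter only when hypotheses are to be built from pieces of the examples.
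For the distributional learner, we have shown that contexts must be assumed total and that disconnected examples need separate care, while no isomorphism algorithm is required.

It would be of interest to study these classes under a criterion that also limits the data needed for convergence, or the number of changes of hypothesis, in terms of the size of the target.
By Corollary~\ref{cor:finite}, such a study should let the number of clauses or the family of frames vary.

\end{document}
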